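# Batch discriminators and global convergence of GAN training

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) are trained by local search on a non-convex loss, so the generator can become trapped on a wrong distribution. Discriminators that score whole batches were proposed as a remedy. We prove that they overcome such traps. Take any smooth identifiable generator whose parameters form a closed connected manifold of dimension at least two, and which can represent the data. Train the last layer of a sufficiently fine permutation-invariant discriminator on sufficiently large batches. Even if the generator answers every discriminator step with an *arbitrary local minimum* of its loss, it converges to the data distribution, with summable squared errors. We deduce global guarantees for simultaneous noisy gradient descent-ascent and for stochastic training with the mixed-batch loss. Conversely, no batch size suffices for all generators, whatever the discriminator.

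## 1. Introduction

Fitting a generative model is usually a non-convex problem. In a GAN (Goodfellow et al., 2014), the generator descends a loss supplied by a discriminator, and a spurious local minimum of this loss may be a distribution that drops modes of the data.

Lucas et al. (2018) proposed to address mode dropping with a discriminator that is a symmetric function of a batch. They proved that their architecture approximates all continuous symmetric functions, and observed better training. Their theorem leaves open whether batch discrimination actually leads the generator to the data distribution.

An argument about distinguishing power cannot settle this, since an ideal single-sample discriminator already separates any two distributions. What changes with batches is the shape of the generator's loss. With single samples, the loss is affine in the generated distribution. With batches of size $B$, it is a polynomial of degree $B$. A batch discriminator can therefore penalize a small neighborhood of one wrong *distribution*. Gradient training does this automatically: each step raises the loss around the current generator and lowers it around the data.

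This does not obviously help. The accumulated penalties create new local minima, and they might build walls that keep the generator away from the data forever. We show that this does not happen.

The paper makes three contributions.

- For every generator in the class above, we prove last-iterate convergence of batch GAN training, regardless of which local minima the generator finds. No convexity, overparameterization or good initialization is assumed.
- We prove that the time-averaged squared error vanishes for simultaneous gradient descent-ascent with any positive noise level, and for the mixed-batch loss of Lucas et al. with one sampled batch per discriminator step.
- We show that the batch size must depend on the generator. For each $B$, there is a generator for which every discriminator on $B$ samples leaves a mode-dropping local minimum.

## 2. Related work

Batch statistics were introduced in discriminators by Salimans et al. (2016). Lin et al. (2018) show that packing several samples increases the penalty on mode collapse, assuming an optimal discriminator. Tong et al. (2020) prove local convergence for pairwise discriminators. They also observe that discriminator updates add positive curvature at the target, an effect that reappears in our Lemma 1. The architecture and the mixed batches we study come from Lucas et al. (2018).

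The stability results of Nagarajan & Kolter (2017) and Mescheder et al. (2018) are local. Global results exist for structured models, such as Gaussians (Feizi et al., 2017), one-layer networks (Lei et al., 2020) and certain hierarchical models (Allen-Zhu & Li, 2023). Others concern mixtures of generators (Grnarova et al., 2018; Hsieh et al., 2019). Sun et al. (2020) prove that a relativistic loss has no bad basins when generated samples can move freely. For single-sample kernel discriminators with weight decay, Becker et al. (2022) exhibit stable bad minima, as well as samples propelled by their own history. In our setting the model can be curved arbitrarily, and a single generator converges.

The recursion we analyze is a form of kernel herding (Welling, 2009; Chen et al., 2010). Known guarantees allow inexact optimization if each iterate achieves a sufficiently good objective value (Gelfand et al., 2010). Spurious local minima need not satisfy that condition. We assume only local conditions on the gradient and Hessian.

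Filling minima with bumps is the idea of metadynamics (Laio & Parrinello, 2002). The Dirichlet energy of the accumulated potential appears in the invariant measure found by Benaïm & Gauthier (2017), for kernels built from the Laplace eigenfunctions of the manifold. We use an energy of this kind. Our kernel is not adapted to the manifold, and the dynamics must stop at an unknown target.

## 3. Adversarial learning with local minima

### 3.1. Generators and mixed batches

Let $\Theta$ be a connected Riemannian manifold of dimension $d\ge2$ that is *closed*, meaning compact and without boundary. The generator maps a latent variable $\zeta$ to $G_\theta(\zeta)$, whose law is $Q_\theta$. The data distribution is $Q_{\theta^*}$ for an unknown $\theta^*\in\Theta$.

We fix sample features $\varphi$ with values in $\mathbb R^{d_1}$.

**Assumption.** *The map $\theta\mapsto\varphi(G_\theta(\zeta))$ is smooth, and it and each of its derivatives are bounded uniformly in $\zeta$. The map $m(\theta)=\mathbb E\,\varphi(G_\theta(\zeta))$ is an embedding.*

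Thus the mean features identify the parameter. The moment error $|m(\theta)-m(\theta^*)|^2$ may have any number of spurious local minima.

Batches are drawn as in the batch smoothing of Lucas et al. Draw $p$ uniformly in $[0,\gamma]\cup[1-\gamma,1]$, or in $\{0,1\}$ when $\gamma=0$. Each of the $B$ entries is independently real with probability $p$, and generated otherwise. Write $r$ for the fraction of real entries and $\rho$ for the batch average of $\varphi$.

**Definition 1.** *A point $x$ is $\eta$-stationary for $F$ if $|\nabla F(x)|\le\eta$ and $\nabla^2F(x)\succeq-\eta I$.*

Every local minimum is $0$-stationary. For $\eta>0$, such points can be found by perturbed gradient descent (Criscitiello & Boumal, 2019).

### 3.2. The limits of a fixed batch size

Take four wrapped Gaussians on the circle, with equal variance and distinct centers. Their mixtures form a three-dimensional simplex. In the following statement, a *loss on $B$ samples* is the expectation of any integrable function of a mixed batch of size $B$ and its labels. This covers discriminators of any architecture.

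**Proposition 1.** *Let $B\ge1$, let $P$ be an interior point of the simplex, and let $O$ be a nonempty open subset whose closure excludes $P$. There is a generator satisfying the Assumption, with $\Theta$ a two-dimensional sphere and $Q_{\theta^*}=P$, such that:*

1. *every loss on $B$ samples has a local minimum $\theta$ with $Q_\theta\in O$;*
2. *in a fixed neighborhood of $\theta^*$, no nonconstant loss on one sample has a $0$-stationary point.*

For example, $O$ may consist of mixtures that put $99\%$ of their weight on one mode. The second assertion says that single-sample discriminators may be unable to create a strict local minimum anywhere near the data. The proof is in Section 10.

## 4. Global convergence with large batches

### 4.1. Building the discriminator

We apply one hidden layer $\Phi:\mathbb R^{d_1}\to\mathbb R^{d_2}$ to the batch average, and train the output weights $w$:

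$$f_w=w\cdot\Phi(\rho),\qquad D_w=\operatorname{sigmoid}(f_w).$$

This is a permutation-invariant network. Its resolution is set by the rational quadratic kernel, used on single samples by Bińkowski et al. (2018):

$$k_h(x,y)=\left(1+|x-y|^2/h^2\right)^{-d/2}.$$

Fix a ball containing all values of $\varphi(G_\theta(\zeta))$. We call a smooth $\Phi$ an *$(h,\varepsilon)$-layer* if $\Phi(x)\cdot\Phi(y)$ is within $\varepsilon$ of $k_h(x,y)$ in $C^4$ norm, for $x,y$ in this ball. The kernel is positive definite and its spectral measure has all moments. A sufficiently wide layer of random Fourier features (Rahimi & Recht, 2007) is therefore an $(h,\varepsilon)$-layer with high probability. Nothing in this construction uses $\theta^*$.

We consider two objectives. The first is the zero-sum game $\min_\theta\max_wV$, where

$$V(\theta,w)=\mathbb E[(2r-1)f_w]=w\cdot\Psi(\theta),\qquad \Psi(\theta)=\mathbb E[(2r-1)\Phi(\rho)].$$

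For $\gamma=0$, this is half the difference between the scores of real and generated batches. The second is the objective of Lucas et al.: the discriminator minimizes the Kullback–Leibler divergence from $\mathrm{Bernoulli}(r)$ to $\mathrm{Bernoulli}(D_w)$, and the generator minimizes $-\mathbb E\log D_w$.

### 4.2. Training reaches the data distribution

**Theorem 1.** *Under the Assumption, for every sufficiently small $h$ there are $\varepsilon>0$ and $C$ such that the following holds for every $(h,\varepsilon)$-layer, every $B\ge\varepsilon^{-2}$, every $\gamma\le\varepsilon$ and every $\theta^*$.*

**(a) Alternating training.** *Let $\alpha>0$ and $w_1=0$. Let $\theta_j$ be any $0$-stationary point of $V(\cdot,w_j)$, and set $w_{j+1}=w_j+\alpha\nabla_wV(\theta_j,w_j)$. Then*

$$\sum_{j=1}^\infty\operatorname{dist}(\theta_j,\theta^*)^2\le C.$$

*In particular, $\theta_j\to\theta^*$.*

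**(b) Simultaneous training.** *Let $\alpha,\sigma>0$. Let $\dot w_t=\alpha\nabla_wV(\theta_t,w_t)$, and let $\theta_t$ follow the noisy gradient descent with infinitesimal generator $-\nabla_\theta V(\cdot,w_t)\cdot\nabla+\sigma\Delta$. From every initialization,*

$$\frac1T\,\mathbb E\int_0^T\operatorname{dist}(\theta_t,\theta^*)^2\,dt\longrightarrow0.$$

**(c) Stochastic mixed-batch training.** *Let $n\ge1$, $0<\alpha\le n^{-3/2}$ and $w_1=0$. At step $j$, let $\theta_j$ be any $\alpha\sqrt n$-stationary point of $-\mathbb E\log D_{w_j}$. Then draw one fresh mixed batch and take a gradient step of size $\alpha$ on its Kullback–Leibler loss. Then*

$$\frac1n\sum_{j=1}^n\mathbb E\operatorname{dist}(\theta_j,\theta^*)^2\le Cn^{-1/4}.$$

The full proof occupies Sections 7–9. Here is an outline. Put $x_i=m(\theta_i)$ and $o=m(\theta^*)$. Up to scaling and small errors, the generator's loss at step $j$ is

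$$F_j(x)=\sum_{i<j}\big(k_h(x,x_i)-k_h(x,o)\big).$$

It has a hill at each past iterate and a well at the target.

At a local minimum, the Laplacian of $F_j$ is nonnegative. Placing a hill there cannot increase the Dirichlet energy of the hills, to first order, unless the well is responsible for this positivity. That only happens within distance $O(h)$ of $o$. A long sequence of iterates outside this core must therefore spread uniformly over the manifold. But just outside the core, the well has a large negative Laplacian, which excludes so many iterates from that region that they cannot be uniform. This contradiction bounds the number of iterates outside the core.

Iterates inside the core could disturb this argument. We control them with a second energy, built from rotations around $o$. It forces the loss to become nearly radial near $o$, and a radial loss of this form has no critical point in the core except at its center.

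### 4.3. Scope of the result

The discriminator's memory matters. If it were retrained to optimality in the unit ball at each step, the generator would minimize $|\Psi(\theta)|$. The square of this loss is close to $\frac12(1-k_h(m(\theta),o))$, which has the same local minima as the moment error.

The theorem is qualitative in $h$, $B$ and $C$, and makes no claim of polynomial running time. It concerns realizable data and training of the last layer. Light batch smoothing is allowed but is not needed.

Some regularity of the model is necessary. Suppose the model has a corner from which all directions strictly increase the moment error to first order. Then the constant sequence at that corner consists of local minima of the $F_j$ above. In particular, the theorem does not cover arbitrary neural generators.

## 5. Examples

### 5.1. Mixtures with unknown centers

Consider a mixture of $J$ wrapped Gaussians on the torus $\mathbb T^k$, where $kJ\ge2$. The positive weights are known, the variances are known and distinct, and the centers form the parameter $\theta\in(\mathbb T^k)^J$.

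The Fourier coefficients at large frequencies determine the center of the narrowest component, then that of the next, and so on. The same argument applies to their derivatives in $\theta$. The Fourier coefficients therefore define an injective immersion. By compactness, finitely many of them define an embedding, and Theorem 1 applies with trigonometric features. All centers are recovered without any separation condition.

### 5.2. Independent components

Let $G_U(\zeta)=U\zeta$, with $U\in SO(k)$ and $k\ge3$. Suppose the coordinates of $\zeta$ are bounded, centered and independent, with distinct variances and nonzero third moments. Take as features all monomials of degree at most three.

A rotation preserving the second moments is diagonal. If it also preserves the third moments, it is the identity. Hence $m$ is an orbit map of a compact group with trivial stabilizer, so it is an embedding.

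## 6. Conclusion

A batch discriminator can remember which distributions the generator has already tried. For smooth identifiable models on closed manifolds, this memory turns local optimization into global convergence, once the batch is large enough for the model. Useful bounds on the batch size, and a treatment of singular models, remain open.

# 7. Supplementary material

All three parts of Theorem 1 follow from one deterministic statement.

**Theorem 2.** *Let $M\subset\mathbb R^{d_1}$ be a closed connected smooth submanifold of dimension $d\ge2$. For every sufficiently small $h$ there is $C_h$ with the following property. Let $o\in M$, put $K_h(x,y)=k_h(x,y)-k_h(x,o)$, and let $K$ satisfy*

$$K(\cdot,o)=0,\qquad \|K-K_h\|_{C^4(M\times M)}\le h^{d+2}.\tag{1}$$

*If $x_1,\dots,x_n\in M$ and each $x_j$ is $\eta$-stationary for $F_j=\sum_{i<j}K(\cdot,x_i)$, then*

$$\sum_{j=1}^n|x_j-o|^2\le C_h(1+\sqrt{n\eta}).$$

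Lemmas 1–3 treat points near $o$, and Lemmas 4–6 treat the others. In this section, positive constants $c,C$ depend only on $M$ unless a subscript indicates otherwise. We may assume $\eta\le n$. Set $\Lambda=1+\sqrt{n\eta}$, so that $\eta\le\Lambda$ and $n\eta\le\Lambda^2$.

Through Lemma 3, we replace $M$ by $M_h=(M-o)/h$. The bound (1) and stationarity are preserved. The target becomes $0$, and the ideal kernel becomes $\kappa(x-y)-\kappa(x)$, where

$$\kappa(x)=(1+|x|^2)^{-d/2}.$$

Identify the tangent space at $0$ with $\mathbb R^d$, and let $z_i$ be the projection of $x_i$ onto it. For fixed $R$ and small $h$, the part of $M_h$ within distance $R$ of $0$ has a graph parameterization $\psi$, with $\psi(0)=0$ and $\|\psi-\mathrm{id}\|_{C^5}\le C_Rh$. In this chart, $|x_i|\le2|z_i|$, and $\eta$-stationary points are $2\eta$-stationary. Write

$$u_i=\min(|x_i|,1),\qquad A_j=\sum_{i<j}u_i^2.$$

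**Lemma 1.** *There are a constant $r_1\in(0,1)$ and an index $j_0\le n+1$ such that $A_{j_0}+\|F_{j_0}\|_{C^2}\le C\Lambda$ and, for $j_0\le t\le n+1$,*

$$\sum_{j_0\le i<t}u_i\le C\big(\Lambda+\#\{j_0\le i<t:|x_i|>r_1\}\big).$$

*Proof.* Put $\beta_j=\sum_{i<j,\,|x_i|\le1}z_i$. For any function $G$ on $M_h$ with $G(0)=0$, Taylor's formula gives

$$\Big|\sum_{i<j}G(x_i)-dG(0)\beta_j\Big|\le C\|G\|_{C^2}A_j.\tag{2}$$

Call $j$ *near* if $|x_j|\le r_1$, and write $f_j=F_j\circ\psi$. For near $j$, apply (2) to $G(y)=\nabla_zK(\psi(z),y)|_{z=z_j}$. Its differential at $0$ is $d\,I+O(r_1+h)$. For small $r_1$, stationarity therefore gives

$$|\beta_j|\le C(A_j+\eta).\tag{3}$$

For a unit vector $e\in\mathbb R^d$, we have $\partial_e^2\kappa(y)\ge-d/(1+|y|^2)$, with equality at $0$. This function is also smooth, bounded and even. Hence

$$\min(|y|^2,1)\le\partial_e^2\kappa(y)-\partial_e^2\kappa(0)\le C\min(|y|^2,1).$$

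For $|z|\le r_1$, the function $y\mapsto\partial_e^2[K(\psi(z),y)]$ differs from the middle expression by a function that vanishes at $0$ and has $C^2$ norm $O(r_1+h)$. By (2) and (3), if $r_1$ is small, $j$ is near and $A_j\ge\Lambda$, then

$$\tfrac12A_jI\preceq\nabla^2f_j(z)\preceq CA_jI\qquad(|z|\le r_1).\tag{4}$$

Let $b_j=\nabla f_j(0)$. We always have $|b_{j+1}-b_j|\le Cu_j$. For near $j$,

$$b_{j+1}-b_j=d\,z_j+O((r_1+h)|z_j|).$$

Suppose that $j$ is near, $A_j\ge C_0\Lambda$ and $|z_j|\ge8\eta/\Lambda$, where $C_0\ge1$. By (4) and $|\nabla f_j(z_j)|\le2\eta$,

$$b_j\cdot z_j\le-\tfrac14A_j|z_j|^2,\qquad |b_j|\le CA_j|z_j|.$$

Fixing $r_1$ small and $C_0$ large, we obtain $|b_{j+1}|^2\le|b_j|^2-\frac12A_j|z_j|^2$. Thus

$$|b_{j+1}|\le|b_j|-cu_j.\tag{5}$$

Let $j_0$ be the first index with $A_{j_0}\ge C_0\Lambda$, or $n+1$ if there is none. Then $A_{j_0}\le C\Lambda$, so at most $C\Lambda$ earlier indices are not near. Since $\beta_j$ changes by at most one per step, (3) at the last near index before $j_0$, if any, gives $|\beta_{j_0}|\le C\Lambda$. By (2), $\|F_{j_0}\|_{C^2}\le C\Lambda$.

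From $j_0$ on, every near index satisfies either (5) or $|z_j|<8\eta/\Lambda$. Indices of the second kind contribute at most $16\Lambda$ to $\sum u_j$. Summing the increments of $|b_j|$ and using $|b_t|\ge0$ proves the claim. □

We discard the points before $j_0$, which contribute at most $C\Lambda$ to $\sum u_i^2$. Renumber the remaining points $x_1,\dots,x_n$, keeping the value of $\Lambda$. From now on, set

$$W_j=\sum_{i<j}u_i,\qquad F_j(x)=\sum_{i<j}\big(\kappa(x-x_i)-\kappa(x)\big).$$

By (1), replacing $K(\cdot,x_i)$ by the ideal kernel costs $Ch^{d+2}u_i$ in $C^2$ norm. Lemma 1 thus gives

$$x_j\text{ is }C(\Lambda+h^{d+2}W_j)\text{-stationary for }F_j,\tag{6}$$

$$W_t\le C\big(\Lambda+\#\{i<t:|x_i|>r_1\}\big).\tag{7}$$

It suffices to prove that $W_{n+1}\le C_h\Lambda$.

**Lemma 2.** *There is $r_0>\sqrt{d/2}$ such that, for $0<s\le r_0$ and $y\in\mathbb R^d\setminus\{0\}$, the following spherical mean in $\mathbb R^d$ is positive:*

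$$J(s,y)=\operatorname*{mean}_{|z|=s}\ z\cdot\nabla_z\big(\kappa(z-y)-\kappa(z)\big).$$

*Proof.* In $\mathbb R^d$,

$$S(z):=-\Delta\kappa(z)=d\,(d-2|z|^2)(1+|z|^2)^{-d/2-2}.\tag{8}$$

By the divergence theorem, $J(s,y)$ is a positive multiple of $\int_{|z|<s}S-\int_{|z+y|<s}S$. For $s\le s_*:=\sqrt{d/2}$, the values of $S$ inside the centered ball strictly exceed its values outside. Hence $J(s,y)>0$.

The function $J$ is smooth and radial in $y$. Uniformly for $s$ near $s_*$,

$$J(s,y)=-\frac{sS'(s)}{2d}|y|^2+O(|y|^4)\quad(y\to0),\qquad J(s,y)\to-s\kappa'(s)\quad(y\to\infty),$$

where primes denote radial derivatives. Both $S'(s_*)$ and $\kappa'(s_*)$ are negative. By compactness, positivity extends to $s$ slightly larger than $s_*$. □

Call $x_i$ *inner* if $|x_i|\le r_0$, and *outer* otherwise. Note that $r_0>1$.

**Lemma 3.** *Let $\delta>0$. If $h$ is small enough in terms of $\delta$ and $W_t\ge h^{-d-2}\Lambda$, then*

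$$\Big|\sum_{i<t,\ \mathrm{inner}}z_i\Big|+\sum_{i<t,\ \mathrm{inner}}|x_i|^2\le\delta W_t.$$

*Proof.* Write $W=W_t$, and consider only points with index less than $t$.

*Choosing a radius.* Let $R_0\ge2r_0+2$, and put

$$\nu(R)=\sum_{|x_i|\ge1}\big(1+\big||x_i|-R\big|\big)^{-3/2}.$$

Since $\int\nu\le4W$, some $R\in[R_0,R_0^2]$ satisfies $R\nu(R)\le4W/\log R_0$. Let $I=\{i:|x_i|\le R\}$. For $z\in\mathbb R^d$, define

$$G_j(z)=\sum_{i<j,\ i\in I}\big(\kappa(z-z_i)-\kappa(z)\big),\qquad O_j(z)=\sum_{i<j,\ i\notin I}\kappa(z-x_i),$$

and let $n_j$ be the number of terms in $O_j$. On $|z|\le R$, the functions $F_j\circ\psi$ and $G_j+O_j-n_j\kappa$ differ by at most $C_{R_0}hW$ in $C^2$ norm. By (6), for $j\in I$,

$$z_j\text{ is }C_{R_0}hW\text{-stationary for }G_j+O_j-n_j\kappa.\tag{9}$$

*The rotational energy.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R^d$. Put $L_{ab}=z_a\partial_b-z_b\partial_a$, where $a,b$ index coordinates, and

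$$\Omega=\sum_{a<b}L_{ab}^2=\operatorname{tr}\big((|z|^2I-zz^\top)\nabla^2\big)-(d-1)z\cdot\nabla.$$

Rotation invariance of $\kappa$ and the reproducing property give

$$\langle L_{ab}\kappa(\cdot-y),v\rangle_{\mathcal H}=-(L_{ab}v)(y).\tag{10}$$

Therefore $\mathcal E_j=\sum_{a<b}\|L_{ab}G_j\|_{\mathcal H}^2$ satisfies, for $j\in I$,

$$\mathcal E_{j+1}-\mathcal E_j=-2\Omega G_j(z_j)+d(d-1)|z_j|^2\le2|\Omega O_j(z_j)|+C_{R_0}hWu_j.$$

The inequality uses (9), $\Omega\kappa=0$, and $hW\ge1$. Moreover,

$$|\Omega O_j(z_j)|\le C\sum_{i\notin I}\left(\frac{|z_j|^2}{(1+|z_j-x_i|)^{d+2}}+\frac{|z_j|}{(1+|z_j-x_i|)^{d+1}}\right).$$

If $|x_j|\le R/2$, this is at most $CWu_jR^{-d}$. For the other $j\in I$, use $|z_j-x_i|\ge(|x_i|-R)+(R-|x_j|)$ and $d+1\ge3$. Their total contribution is at most $CR^2\nu(R)^2$. Summing, for all $j\le t$ we get

$$\mathcal E_j\le\tau^2W^2,\qquad \tau^2=\frac{C}{\log^2R_0}+C_{R_0}h.\tag{11}$$

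We can make $\tau$ arbitrarily small by choosing first $R_0$ and then $h$.

*Counting intermediate points.* Fix $0<\delta'<1/2$. Let $q_j$ count the indices $i<j$ in $I$ with $\delta'\le|z_i|\le r_0$. Suppose $j$ is such an index, and consider $v=z\cdot\nabla G_j$ on the sphere $|z|=|z_j|$.

By Lemma 2, the mean of $v$ is at least $c_{\delta'}q_j$. The norm of $\mathcal H$ controls gradients uniformly, so (11) gives

$$|L_{ab}v|=|z\cdot\nabla L_{ab}G_j|\le C\tau W.$$

The sphere is connected because $d\ge2$. Hence $v$ differs from its mean by at most $C\tau W$.

On the other hand, $z\cdot\nabla\kappa\le0$ and $|\nabla O_j(z_j)|\le CWR^{-d-1}$. So (9) gives $v(z_j)\le C\tau W$. Applying this to the last such $j$, we obtain

$$q_t\le1+C_{\delta'}\tau W,\qquad \sum_{\mathrm{inner}}|x_i|^2\le2\delta'W+r_0^2q_t.\tag{12}$$

*The first moment.* Let $0\le\chi\le1$ be a smooth radial function, equal to $1$ on $|z|\le1/2$ and supported in $|z|\le1$. For $a\ne b$, we have $L_{ab}(z_b\chi)=z_a\chi$.

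Schwartz functions with compactly supported Fourier transform are dense in the Schwartz space. They belong to $\mathcal H$, because $\kappa$ is a scale mixture of Gaussians and so its spectral density is bounded below on compact sets. We may thus choose $v\in\mathcal H$, depending only on $\delta',a,b$, with

$$|L_{ab}v-z_a\chi|\le\delta'\min(|z|,1).$$

By (10) and (11), $|\sum_{i\in I}L_{ab}v(z_i)|\le\tau W\|v\|_{\mathcal H}$. Doing this for each coordinate gives

$$\Big|\sum_{\mathrm{inner}}z_i\Big|\le C\delta'W+C_{\delta'}\tau W+r_0q_t.$$

Together with (12), this proves the lemma on choosing $\delta'$, then $R_0$, then $h$. □

Take $\delta$ to be a small constant. By (7) and Lemma 3,

$$W_t\ge h^{-d-2}\Lambda\quad\Longrightarrow\quad W_t\le C\,\#\{i<t:x_i\text{ is outer}\}.\tag{13}$$

We now return to the original scale. Let $\Delta$ be the Laplacian of $M$, $\Pi_x$ the projection onto $T_xM$, $\mathrm{II}$ the second fundamental form, and $H=\operatorname{tr}\mathrm{II}$. For each coordinate vector $e_a$ of $\mathbb R^{d_1}$, let $X_a$ be differentiation along $\Pi_xe_a$, and put $Y_a=X_a+H\cdot e_a$. Since $H$ is normal,

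$$\sum_aY_aX_a=\sum_aX_a^2=\Delta.$$

Let $g_s(v)=s^{-d}e^{-|v|^2/2s^2}$, and let $\mathcal G_s$ be its reproducing kernel Hilbert space on $\mathbb R^{d_1}$. For a finitely supported probability measure $\mu$ on $M$, define

$$\mathcal D_s(\mu)=\sum_a\ \sup_{\|f\|_{\mathcal G_s}\le1}\Big(\int Y_af\,d\mu\Big)^2.$$

Finally, put $S^h(x,y)=-\Delta_x(h^2+|x-y|^2)^{-d/2}$.

**Lemma 4.** *Let $y_1,\dots,y_N\in M$ have empirical measure $\mu$, with $N\ge h^{-d-2}$. Then*

$$\frac1{N^2}\sum_{i<\ell}S^h(y_\ell,y_i)\ge c\int_h^{\sqrt h}\mathcal D_s(\mu)\frac{ds}s-C.$$

*Proof.* We first work at a single scale $s\le1$. Double integrals are with respect to $\mu\otimes\mu$. Write $v=x-y$ and $E_s=\iint g_s(v)$. Partitioning space into cubes $Q$ of side $s$ shows that

$$E_{2s}\le Cs^{-d}\sum_Q\mu(Q)^2\le CE_s.$$

Direct differentiation gives

$$S_s:=-\Delta_xg_s(v)=g_s(v)\left[\frac{d+H_x\cdot v}{s^2}-\frac{|\Pi_xv|^2}{s^4}\right],$$

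$$T_s:=\sum_aY_a^xY_a^yg_s(v)=g_s(v)\left[\frac{\operatorname{tr}\Pi_x\Pi_y}{s^2}+\Big(H_x-\frac{\Pi_xv}{s^2}\Big)\cdot\Big(H_y+\frac{\Pi_yv}{s^2}\Big)\right].$$

By the reproducing property, $\iint T_s=\mathcal D_s$.

Put $n_x=v-\Pi_xv$ and $n_y=v-\Pi_yv$. With the Frobenius norm on matrices,

$$\frac{S_s-T_s}{g_s}=\frac{\frac12|\Pi_x-\Pi_y|^2+H_x\cdot n_y+H_y\cdot(n_y-n_x)}{s^2}+\frac{n_x\cdot n_y-|n_y|^2}{s^4}-H_x\cdot H_y.$$

Let $u=\Pi_yv$, and evaluate $\mathrm{II}$ at $y$. Up to errors $O(|v|^3)$,

$$n_y=\tfrac12\mathrm{II}(u,u),\qquad n_x=-\tfrac12\mathrm{II}(u,u),\qquad \tfrac12|\Pi_x-\Pi_y|^2=|\mathrm{II}(u,\cdot)|^2.$$

These expansions give three estimates, uniformly on $M\times M$:

$$S_s(x,y)-S_s(y,x)=O(sg_{2s}),\tag{14}$$

$$\partial_sg_s=-sS_s+O(sg_{2s}),\tag{15}$$

$$S_s-T_s=q_y(u/s)\,g_s+O(sg_{2s}),\tag{16}$$

where

$$q_y(u)=|\mathrm{II}(u,\cdot)|^2+\tfrac32H\cdot\mathrm{II}(u,u)-\tfrac12|\mathrm{II}(u,u)|^2-|H|^2.$$

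The mean of $q_y$ under the standard Gaussian on $T_yM$ is

$$|\mathrm{II}|^2+\tfrac32|H|^2-\tfrac12\big(|H|^2+2|\mathrm{II}|^2\big)-|H|^2=0.$$

So its Hermite expansion has no constant term, and we can write

$$q_y(u/s)g_s(v)=s\sum_a(\Pi_ye_a\cdot\nabla)\,p_{a,y}(s\nabla)g_s(v),$$

with polynomials $p_{a,y}$ of degree at most three and bounded coefficients. Replacing $\Pi_ye_a\cdot\nabla$ by $Y_a^x$ costs $O(sg_{2s})$. The functions

$$f_a=\int[p_{a,y}(s\nabla)g_s](\cdot-y)\,d\mu(y)$$

satisfy $\|f_a\|_{\mathcal G_s}^2\le CE_{2s}$, since $s^k|\nabla^kg_s|\le Cg_{2s}$ for $k\le6$. Hence (16) and the definition of $\mathcal D_s$ yield

$$\Big|\iint S_s-\mathcal D_s\Big|\le Cs\sqrt{\mathcal D_sE_s}+CsE_s\le\tfrac12\mathcal D_s+CsE_s.\tag{17}$$

Using (14) and removing the diagonal terms, we get

$$\frac2{N^2}\sum_{i<\ell}S_s(y_\ell,y_i)\ge\tfrac12\mathcal D_s-CsE_s-\frac{d}{Ns^{d+2}}.\tag{18}$$

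By (15) and (17), $-E_s'\le Cs(\mathcal D_s+E_s)$. For $s\le s_0\le1$, Grönwall's inequality gives

$$E_s\le Cs_0^{-d}+C\int_s^{s_0}t\,\mathcal D_t\,dt,\tag{19}$$

with $C$ independent of $s_0$.

We now combine the scales. With $\omega(s)=e^{-h^2/2s^2}$,

$$(h^2+|v|^2)^{-d/2}=c_d\int_0^\infty g_s(v)\,\omega(s)\frac{ds}s.$$

Since $\omega$ is increasing, (19) implies

$$\int_0^{s_0}E_s\,\omega(s)\,ds\le Cs_0^{1-d}+Cs_0^3\int_0^{s_0}\mathcal D_s\,\omega(s)\frac{ds}s.$$

Integrate (18) against $\omega(s)\,ds/s$ on $(0,s_0)$. For a small constant $s_0$, the term containing $E_s$ is absorbed, up to a constant, by half of the term containing $\mathcal D_s$. The diagonal contributes at most $Ch^{-d-2}/N\le C$. Scales $s>s_0$ contribute $O(1)$, since $|S_s|\le Cs^{-d-2}$ there. Finally, $\omega\ge e^{-1/2}$ on $[h,\sqrt h]\subset(0,s_0)$. □

**Lemma 5.** *If $s_k\to0$ and $\mathcal D_{s_k}(\mu_k)\to0$, then $\mu_k$ converges weakly to the normalized volume of $M$.*

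*Proof.* For smooth $f$ on $M$, put

$$f_s=(2\pi)^{-d/2}\int_Mf(y)g_s(\cdot-y)\,d\mathrm{vol}(y).$$

Then $\|f_s\|_{\mathcal G_s}\le C\|f\|_\infty$. The usual substitution $y=\exp_x(su)$ shows that $f_s\to f$ in $C^1(M)$. Hence $\int Y_af\,d\mu_k\to0$.

Take $f=X_a\chi$ and sum over $a$. Every limit point $\mu$ then satisfies $\int\Delta\chi\,d\mu=0$ for all smooth $\chi$. On a closed connected manifold, every smooth function of mean zero is a Laplacian, so $\mu$ is the normalized volume. □

Let $y_1,y_2,\dots$ be the outer points, in order of appearance and in the original scale. Put $\ell_0=1+h^{-d-2}\Lambda$.

**Lemma 6.** *For each outer point $y_\ell$ with $\ell\ge\ell_0$,*

$$\sum_{i<\ell}S^h(y_\ell,y_i)+c\,\ell\,|y_\ell-o|^{-d-2}\le C\ell.$$

*Proof.* We compute on $M_h$. Let $x=x_t$ be the $\ell$-th outer point. Since $W_t\ge\ell-1\ge h^{-d-2}\Lambda$, Lemma 3 applies, and (13) gives $W_t\le C\ell$. By (6),

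$$\Delta F_t(x)\ge-Ch^{d+2}\ell.\tag{20}$$

Split $F_t$ into the hills of the outer points, the well $-(\ell-1)\kappa$, and the terms from inner points.

On $|y|\le r_0$, the first two derivatives in $y$ of $\Delta_x\kappa(x-y)$ are $O(|x|^{-d-2})$. Also $x_i=z_i+O(|x_i|^2)$ for inner points. By Taylor's formula and Lemma 3, the inner terms contribute at most $C\delta\ell|x|^{-d-2}$ to $\Delta F_t(x)$.

On $M_h$, the mean curvature is $O(h)$, and the normal component of the vector $x$ at the point $x$ is $O(h|x|^2)$. Thus $\Delta\kappa(x)$ differs from its flat value, given by (8), by $O(h^2|x|^{-d})$. Since $|x|>r_0>\sqrt{d/2}$,

$$\Delta\kappa(x)\ge2c|x|^{-d-2}-Ch^2|x|^{-d}\ge c|x|^{-d-2}-C'h^{d+2}.$$

Fix $\delta$ small enough that this term dominates the inner contribution. Substituting in (20) and multiplying by $h^{-d-2}$ gives the claim in the original scale. □

*Proof of Theorem 2.* Let $N_0=\lceil h^{-d-2}\ell_0\rceil$, and suppose there are at least $2N_0$ outer points. For $\ell<\ell_0$, the left side of Lemma 6 is at most $Ch^{-d-2}\ell_0$. Sum over $\ell\le N$, for $N\in\{N_0,2N_0\}$, and apply Lemma 4. With $\mu_N$ the empirical measure of $y_1,\dots,y_N$, we obtain

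$$\int_h^{\sqrt h}\mathcal D_s(\mu_N)\frac{ds}s+\frac1{N^2}\sum_{\ell\le N}\ell\,|y_\ell-o|^{-d-2}\le C.\tag{21}$$

The constant depends only on $M$.

Suppose this occurs for a sequence $h\to0$, with any choices of targets, kernels and points. Pass to a subsequence on which the targets converge to some $o_\infty$. The first term of (21) provides scales $s\le\sqrt h$ with $\mathcal D_s(\mu_N)\le C/\log(1/h)$. By Lemma 5, both $\mu_{N_0}$ and $\mu_{2N_0}$ converge to the normalized volume. So does $2\mu_{2N_0}-\mu_{N_0}$, which is the empirical measure of $y_{N_0+1},\dots,y_{2N_0}$.

The second term of (21) bounds the integral of $|y-o|^{-d-2}$ against this last measure. By lower semicontinuity,

$$\int_M|y-o_\infty|^{-d-2}\,d\mathrm{vol}(y)<\infty.$$

This is false on a $d$-dimensional manifold.

For all sufficiently small $h$, there are therefore fewer than $2N_0\le C_h\Lambda$ outer points. By (13), $W_{n+1}\le C_h\Lambda$, as required. □

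## 8. Other details

### 8.1. The kernel of finite mixed batches

Identify $\Theta$ with $M=m(\Theta)$, and put $o=m(\theta^*)$. Changing the metric turns $\eta$-stationarity into $C\eta$-stationarity. Fix $h$ as in Theorem 2. Constants may now depend on $h$ and on the bounds in the Assumption.

Let $\bar\Phi(\theta)=\mathbb E\,\Phi(\rho)$, and define

$$K(x,y)=\big(4\Psi(x)-2\Phi(o)\big)\cdot\Psi(y),\qquad K'(x,y)=\big(2\Phi(o)-4\bar\Phi(x)\big)\cdot\Psi(y).$$

At $\theta^*$, the batch is independent of its labels, and $\mathbb Er=1/2$. So $\Psi(o)=0$, and both kernels vanish at $y=o$.

Regard $\rho$ as a random smooth function of $\theta$. Conditionally on $p\le\gamma$, we have $\mathbb Er\le\gamma$ and, uniformly in $\theta$,

$$\mathbb E\,|\nabla^k(\rho-m)(\theta)|\le C(B^{-1/2}+\gamma),\qquad 0\le k\le4.$$

Conditionally on $p\ge1-\gamma$, the same holds with $1-r$ in place of $r$ and the constant $o$ in place of $m$.

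Write the inner products in $K$ and $K'$ as expectations over independent batches. Replacing $\Phi\cdot\Phi$ by $k_h$ costs $C\varepsilon$ in $C^4$ norm. Replacing each $(\rho,r)$ by $(m,0)$ or $(o,1)$, according to $p$, costs $C(B^{-1/2}+\gamma)$. These replacements turn both kernels into $K_h$. Thus both satisfy (1) when $\varepsilon$ is small.

### 8.2. Proof of Theorem 1(a)

We have $w_j=\alpha\sum_{i<j}\Psi(\theta_i)$. Up to an additive constant, $V(\cdot,w_j)$ equals $\frac\alpha4\sum_{i<j}K(\cdot,\theta_i)$. Apply Theorem 2 with $\eta=0$ and let $n\to\infty$. The distances on $\Theta$ and in $\mathbb R^{d_1}$ are comparable, because $m$ is an embedding. □

### 8.3. Proof of Theorem 1(c)

The update is $w_{j+1}=w_j+\alpha(r-D_{w_j})\Phi(\rho)$. Hence $|w_j|\le C\alpha n$ and $D_{w_j}=\frac12+O(\alpha n)$. It follows that

$$w_j=\frac\alpha2\sum_{i<j}\Psi(\theta_i)+\alpha Z_j+O(\alpha^2n^2),$$

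where $Z_j$ is a martingale with bounded increments. In $C^2(\Theta)$,

$$-\mathbb E\log D_w=\log2-\tfrac12w\cdot\bar\Phi+O(|w|^2).$$

Up to an additive constant, the generator's loss is therefore

$$\frac\alpha{16}\sum_{i<j}K'(\cdot,\theta_i)+O(\alpha|Z_j|+\alpha^2n^2).$$

Since $\alpha n^2\le\sqrt n$, Theorem 2 applies to each realization with $\eta=C(\sqrt n+\max_j|Z_j|)$. Doob's inequality gives $\mathbb E\eta\le C\sqrt n$, so $\mathbb E\sqrt{n\eta}\le Cn^{3/4}$. □

## 9. Simultaneous gradient descent-ascent

We first show that the process in Theorem 1(b) spends most of its time near second-order stationary points. This is familiar for small random perturbations of gradient flows (Freidlin & Wentzell, 1984). We give a proof that allows a moving potential and degenerate critical points. Constants may depend on $\alpha$, $\sigma$, $w_0$ and $\Psi$.

For $T\ge1$ and $t\le T$, the vector $a_t=w_t/T$ lies in a fixed closed ball $\mathcal A$. Let $\pi_T$ be the law of $(\theta_t,a_t)$ when $t$ is uniform in $[0,T]$. Write $U(\theta,a)=a\cdot\Psi(\theta)$. Below, $\nabla$ and $\Delta$ act on $\theta$.

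**Lemma 7.** *Every limit point $\pi$ of $\pi_T$, as $T\to\infty$, is supported on $\{\nabla U=0,\ \nabla^2U\succeq0\}$.*

*Proof.* For smooth $\chi$ on $\Theta\times\mathcal A$, Itô's formula gives

$$T\int\nabla U\cdot\nabla\chi\,d\pi_T=\sigma\int\Delta\chi\,d\pi_T+O_\chi(1/T).\tag{22}$$

Taking $\chi=U$ gives $T\int|\nabla U|^2d\pi_T\le C$. So $\pi$ is supported on $\mathcal Z=\{\nabla U=0\}$. Along a further subsequence, $T\pi_T$ converges vaguely on $\mathcal Z^c$ to a locally finite measure $\lambda$.

We claim that $\lambda=0$. Applying (22) to functions compactly supported in $\mathcal Z^c$ shows that $\lambda$ is invariant under the gradient flow. Its support is thus a union of nonconstant orbits. If the support is nonempty, Sard's theorem provides a point $(\theta_0,a_0)$ in it such that $u_0=U(\theta_0,a_0)$ is a regular value of $U(\cdot,a_0)$.

The set $\{(U(\theta,a),a):(\theta,a)\in\mathcal Z\}$ is compact and excludes $(u_0,a_0)$. Choose a smooth $b(u,a)$ whose derivative $\partial_ub$ is nonnegative, positive at $(u_0,a_0)$, and zero near this set. For $\chi=b(U,a)$, we have $\Delta\chi=0$ on $\mathcal Z$. Then (22) gives $\int\partial_ub\,|\nabla U|^2d\lambda=0$, a contradiction.

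Since $\lambda=0$ and $T\int|\nabla U|^2d\pi_T$ is bounded, we have $T\int|\nabla U|^3d\pi_T\to0$. Let $\vartheta$ be a smooth function that is positive on $(-\infty,0)$ and zero elsewhere, and take

$$\chi=\langle\nabla U,\vartheta(\nabla^2U)\nabla U\rangle.$$

Then $\nabla U\cdot\nabla\chi\le C|\nabla U|^3$, because $\vartheta(\nabla^2U)\nabla^2U\preceq0$. So (22) gives $\int\Delta\chi\,d\pi\le0$. On $\mathcal Z$,

$$\Delta\chi=2\operatorname{tr}\big(\vartheta(\nabla^2U)(\nabla^2U)^2\big).$$

This is nonnegative, and vanishes only when $\nabla^2U\succeq0$. □

*Proof of Theorem 1(b).* Fix $\delta>0$. Call a time $t$ *bad* if $\theta_t$ is not $\delta$-stationary for $U(\cdot,a_t)$. By Lemma 7, the expected fraction $b_T$ of bad times tends to zero.

Sample the path at $t_j=(j-1+\xi)T/n$, for $1\le j\le n$, with $\xi$ independent and uniform in $[0,1]$. Delete the bad sample times. Their fraction $b$ has expectation $b_T$. By convergence of Riemann sums, uniformly in $j$,

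$$a_{t_j}=\frac\alpha n\sum_{i<j,\ t_i\text{ retained}}\Psi(\theta_{t_i})+O(b+1/T)+o(1),$$

where the last term is bounded and tends to zero almost surely as $n\to\infty$.

The retained points satisfy Theorem 2 with $\eta/n\le C(\delta+b+1/T)+o(1)$. Taking expectations and letting $n\to\infty$ gives

$$\frac1T\,\mathbb E\int_0^T\operatorname{dist}(\theta_t,\theta^*)^2dt\le Cb_T+C\sqrt{\delta+b_T+1/T}.$$

Let $T\to\infty$, and then $\delta\to0$. □

## 10. No batch size suffices for all generators

*Proof of Proposition 1.* Identify a mixture with its vector of weights. A loss on $B$ samples is a polynomial of degree at most $B$ in these weights.

Any smooth embedded sphere in the interior of the simplex defines a generator satisfying the Assumption. Indeed, the densities are smooth and bounded below, so sampling by the inverse distribution function is smooth in the weights. Finitely many Fourier coefficients give an injective affine function of the weights.

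Let $\mathcal S$ be the unit sphere in the space of polynomials of degree at most $B$, modulo constants. No element of $\mathcal S$ has zero gradient throughout $O$. By compactness, there are $c>0$ and distinct interior points $a_1,\dots,a_L\in O$ such that

$$\max_i|\nabla F(a_i)|\ge c\qquad\text{for all }F\in\mathcal S.$$

Place two disjoint closed balls in $O$ near each $a_i$. Hessians are uniformly bounded on $\mathcal S$. We can therefore take the balls so small and close that, whenever $|\nabla F(a_i)|\ge c$, the gradient is nonzero on both balls and its direction is within $10^\circ$ of that at $a_i$.

Add a small smooth body, diffeomorphic to a ball, whose boundary passes through $P$ with negative Gaussian curvature there. Join every ball to this body by disjoint thin tubes, away from $P$. In each pair, attach the tube within $10^\circ$ of the north pole of the first ball, and within $10^\circ$ of the south pole of the second. Smooth the junctions within these caps. The boundary $\Theta$ of the resulting solid is a smooth sphere.

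Given $F\in\mathcal S$, choose $i$ with $|\nabla F(a_i)|\ge c$. On each of the two corresponding balls, $F$ attains its minimum at a boundary point with outward normal $-\nabla F/|\nabla F|$. The two normals differ by at most $20^\circ$, so at least one minimizer lies outside the attachment caps. It is a local minimum on $\Theta$ and lies in $O$. For a constant loss, every point is a local minimum. This proves the first assertion.

A loss on one sample is affine. At a critical point on $\Theta$ of a nonconstant affine function, the Hessian is a nonzero multiple of the second fundamental form. Near $P$ this form is indefinite, which proves the second assertion. □
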